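# Linesearch for differentiable semi-algebraic functions: n − 1 probes are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linesearch methods for objectives which are differentiable and semi-algebraic, but not of class $C^1$. For every Armijo constant and backtracking factor we construct such a function on $\mathbb R^3$ on which steepest descent, with or without memorized steplength, converges to a non-critical point from an open set of starts. We then consider rules which certify a steplength $t$ by checking that some longer steps, depending only on $t$, fail the acceptance test. For $C^1$ functions one such probe suffices in every dimension. For differentiable semi-algebraic functions on $\mathbb R^n$, $n\ge2$, with bounded level sets and normalized gradient oriented directions, the least number of probes which forces convergence to a limiting critical point is exactly $n-1$.

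**Key words:** Descent method, linesearch, memorized steplength, discontinuous gradient, semi-algebraic function, Kurdyka-Łojasiewicz inequality, lower bound.

## 1 Introduction

A linesearch needs a test of sufficient decrease [2] and a safeguard against steps which are too short. For a $C^1$ objective, one rejected trial step comparable to the accepted one is such a safeguard. Building on Absil *et al.* [1], Noll and Rondepierre [13] showed that the Kurdyka-Łojasiewicz (KL) inequality then gives convergence to a single critical point. They assume $f\in C^1$ when each linesearch starts afresh, and $f\in C^{1,1}$ when the steplength is memorized.

Noll [12] extended this theory to non-smooth functions with a strict standard model, such as upper-$C^1$ functions. The recent papers [9, 10] treat upper-$C^2$ functions. These hypotheses require a first-order estimate which is locally uniform in the base point, and a differentiable upper-$C^1$ function is already $C^1$. On the negative side, the examples in [14, 12, 3] are not differentiable, while the smooth examples in [8] use directions which are not gradient oriented.

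Here we examine differentiable semi-algebraic functions. They satisfy the KL inequality and backtracking terminates on them, so that only continuity of the gradient is missing. Theorem 1 shows that the convergence theorems of [13] fail in this class, even for textbook steepest descent and for an open set of starts.

Our main result determines the price of a repair. We call a longer trial step whose rejection is used to certify the steplength $t$ a *probe*. The probes may be placed anywhere beyond a fixed multiple of $t$, provided their lengths depend only on $t$.

- With at most $n-2$ probes in $\mathbb R^n$, certified steps can converge to a non-critical point, even along directions arbitrarily close to the negative gradient (Theorem 2).
- With $n-1$ suitably placed probes and a slowly varying Armijo constant, certified steps along normalized gradient oriented directions converge to a limiting critical point whenever the level set is bounded. The steplength may be memorized in any way (Theorem 3).

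Section 2 collects the semi-algebraic tools, and section 3 treats the classical linesearch. The lower bound is proved in section 4 and the matching upper bound in section 5.

## 2 Differentiable semi-algebraic functions

Let $\partial f$ denote the limiting subdifferential. We call $\bar x$ *limiting critical* if $0\in\partial f(\bar x)$. For differentiable $f$ we have $\nabla f(x)\in\partial f(x)$, and $\bar x$ is limiting critical if $\nabla f\to0$ along some sequence tending to $\bar x$. For locally Lipschitz $f$, limiting critical points are Clarke critical.

We use the following facts. See [4] for the first two, and [5] with [13, Lemma 1] for the third.

**(F1)** First-order formulas in semi-algebraic data define semi-algebraic sets. A semi-algebraic function of one variable $R$ has one-sided limits in $[-\infty,\infty]$. If it is positive on $(0,1)$, it exceeds $R^p$ for some integer $p\geq1$ and all small $R>0$.

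**(F2)** Among semi-algebraic sets, closure preserves dimension, and no set is a countable union of sets of smaller dimension. A subset of $S\neq\emptyset$ with empty interior in $S$ has dimension less than $\dim S$. A semi-algebraic map on $S$ is continuous outside such a subset. A subset of $\mathbb R^n$ of dimension at least $n-1$ contains a semi-algebraic $C^1$ graph over an open subset of a coordinate hyperplane.

**(F3)** Let $f$ be continuous, semi-algebraic and equal to a constant $\bar f$ on a compact set $K$. There exist $\varepsilon>0$ and a continuous concave $\varphi:[0,\varepsilon]\to[0,\infty)$, of class $C^1$ on $(0,\varepsilon)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
$$\varphi'(f(x)-\bar f)\operatorname{dist}(0,\partial f(x))\ge1$$
whenever $\operatorname{dist}(x,K)<\varepsilon$ and $\bar f<f(x)<\bar f+\varepsilon$.

The next two lemmas are of a type familiar in stratification theory. We include short proofs.

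**Lemma 1.** *Let $S\ne\emptyset$ and $\omega:S\times(0,1]\to[0,1]$ be semi-algebraic. Suppose $\omega(z,r)$ decreases to $0$ as $r\downarrow0$, for every $z\in S$. Then there is a semi-algebraic $Z\subset S$ with $\dim Z<\dim S$ such that, for $z\in S\setminus Z$, we have $\omega(z',r)\to0$ as $z'\to z$ in $S$ and $r\to0$.*

*Proof.* Put $b(z)=\limsup_{(z',r)\to(z,0)}\omega(z',r)$ and $Z=\{b>0\}$. Then $Z$ is the union of the sets
$$\{z\in S: b(z)\ge2/m,\ \omega(z,1/k)\le1/m\},\qquad k,m\geq1.$$
At a relative interior point of such a set, monotonicity would give $b\le1/m$. So these sets have empty interior in $S$, and (F2) applies. □

**Lemma 2.** *If $f:\mathbb R^n\to\mathbb R$, $n\geq2$, is differentiable and semi-algebraic, then the set where $\nabla f$ is discontinuous has dimension at most $n-2$.*

*Proof.* Suppose not. After a local semi-algebraic $C^1$ change of coordinates, this set contains an open piece $H$ of $\{x_n=0\}$. For $z\in H$, (F1) and the mean value theorem give $\partial_nf(z+re_n)\to\partial_nf(z)$ as $r\to0$.

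For $k<n$ put $G(z,r)=\partial_kf(z+re_n)-\partial_kf(z)$. If $G(z,r)\not\to0$ as $r\downarrow0$, then by (F1) $z$ belongs to one of the sets
$$\{z\in H:\ \pm G(z,r)\ge1/m\text{ for }0<r<1/m\}.$$
None of them contains a segment parallel to $e_k$. This follows from the mean value theorem, because $G$ is the $k$th partial derivative of $f(z+re_n)-f(z)$, which tends to $0$ with $r$. By (F2) these exceptional $z$ form a set of dimension less than $n-1$. The case $r\uparrow0$ is the same.

After shrinking $H$, we therefore have $\nabla f(z+re_n)\to\nabla f(z)$ for all $z\in H$, and $\nabla f|_H$ is continuous. Apply Lemma 1 to
$$\omega(z,r)=\min\Big\{1,\sup_{|r'|\le r}\|\nabla f(z+r'e_n)-\nabla f(z)\|\Big\}.$$
It yields a point of $H$ where $\nabla f$ is continuous, a contradiction. □

**Lemma 3.** *Let $f$ be as in Lemma 2 and $\bar x\in\mathbb R^n$. There exist closed semi-algebraic sets $S_0\subset\dots\subset S_{n-1}=\mathbb R^n$, with $S_0$ finite and $\bar x\in S_0$, and an integer $p\ge1$, such that the following holds for all small $R>0$. If $z\in S_i$, $\|z-\bar x\|\le1$, and either $i=0$ or $\operatorname{dist}(z,S_{i-1})\ge R/2$, then*
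$$\|\nabla f(z)\|\le R^{-p},\qquad |f(y)-f(z)-\nabla f(z)^\top(y-z)|\le R\|y-z\|\quad\text{for }\|y-z\|\le R^p.\tag{1}$$

*Proof.* Put
$$\omega(z,r)=\min\Big\{1,\sup_{0<\|v\|\le r}\frac{|f(z+v)-f(z)-\nabla f(z)^\top v|}{\|v\|}\Big\}.$$
Let $S_{n-2}$ consist of $\bar x$ and the closure of the discontinuity set of $\nabla f$. Given $S_i$ with $1\le i\le n-2$, apply Lemma 1 on $S_i$ and put $S_{i-1}=\overline Z\cup\{\bar x\}$. By Lemma 2 and induction, $\dim S_i\le i$ for $i\le n-2$, so $S_0$ is finite.

For fixed $R\in(0,1)$ and $i$, the points $z$ in the statement form a compact set. On it $\omega(z,r)\to0$ uniformly. For $i=n-1$ this holds because $f$ is $C^1$ outside $S_{n-2}$, for $i=0$ by finiteness, and otherwise by construction. Since $f$ is locally bounded, $\nabla f$ is also bounded on this compact set.

Hence the supremum of those $r\le1$ for which $\omega(z,r)\le R$ and $\|\nabla f(z)\|\le1/r$, for all these $z$ and $i$, is a positive semi-algebraic function of $R$. Now use (F1). □

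## 3 Linesearch with a fixed Armijo constant

We consider iterates $x^{j+1}=x^j+t_jd^j$ with descent directions $d^j$, and write
$$\rho_j(t)=\frac{f(x^j)-f(x^j+td^j)}{-t\nabla f(x^j)^\top d^j}.$$

The example below starts from the zigzag on $s+b|y|$ analyzed by Asl and Overton [3], at the borderline slope $\gamma(1+b^2)=1$. We confine the zigzag to a cusp so thin that the derivative at its tip does not detect it.

**Theorem 1.** *Let $0<\gamma<\Gamma<1$ and $0<\theta<1$. There exist a coercive, locally Lipschitz, differentiable, semi-algebraic $f:\mathbb R^3\to\mathbb R$, of class $C^1$ outside the origin, and a nonempty open set $U$ with the following property.*

*Let $x^1\in U$ and $d^j=-\nabla f(x^j)$, and let $t_j$ be the largest $t\in\{1,\theta,\theta^2,\dots\}$ with $\rho_j(t)\ge\gamma$. Then $x^j$ converges to the origin, which is not Clarke critical. Moreover, $t_j$ is non-increasing and $\rho_j(t_j)<\Gamma$.*

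These iterates are a run of Algorithm 1 of [13]. Algorithm 2 of [13] starts from the previous steplength and enlarges it only if $\rho\ge\Gamma$. With backtracking factor $\theta$ it therefore produces the same iterates.

*Proof.* 1) We first construct a planar pattern. Put $b=\sqrt{(1-\gamma)/\gamma}$. For small $\eta\ge0$ let $\beta=\sqrt{(1-\gamma-\eta)/\gamma}$ and $\nu=(1+\theta)\eta/(2\beta)$, and define
$$v_0=(\beta/2-\nu,\,1),\qquad v_m=(-\beta/2-\nu,\,1),\qquad v_1=v_0/\theta-(\beta,0).$$
The integer $m\ge3$ is so large that $(m-1)b>\|v_1-v_m\|$ at $\eta=0$, and that $\mu=(1-\theta)b^2/(2\theta m)$ satisfies $\gamma+3\mu<\Gamma$.

Define successors by $0^+=m$, $m^+=0$ and $i^+=i+1$ for $1\le i<m$, and put $b_i=v_i-v_{i^+}$. We choose $v_2,\dots,v_{m-1}$, independent of $\eta$, such that at $\eta=0$:

(a) $b^2<\|b_i\|^2<b^2+\mu/2$ for $1\le i<m$.

(b) The $v_i$ are pairwise linearly independent, and none of the lines $\mathbb Rv_l$ meets the compact set $Z=\{\theta^kv_i-b_i:0\le i\le m,\ k=1,2,\dots,\infty\}$, where $\theta^\infty=0$.

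Condition (a) defines a nonempty open set of polygons from $v_1$ to $v_m$. Condition (b) asks that countably many determinants be nonzero, so it suffices to see that none vanishes identically in $v_2,\dots,v_{m-1}$.

For $1\le i<m$ we have $\theta^kv_i-b_i=v_{i+1}-(1-\theta^k)v_i$, which involves a free vertex. Every determinant involving a free vertex is then a nonzero polynomial. For the remaining ones, note that the lines through $v_0,v_1,v_m$ reach height $1$ at the distinct abscissas $b/2,\ b/2-\theta b,\ -b/2$. For $i\in\{0,m\}$, the line through $\theta^kv_i-b_i$ is horizontal or reaches height $1$ at $\pm(\theta^{-k}-\frac12)b\notin[-b/2,b/2]$.

2) At $\eta=0$ choose constants $c_i$ with $c_0=c_m$ such that the numbers
$$b_0^\top v_0+c_0,\quad \theta b_1^\top v_1+c_1,\quad\dots,\quad\theta b_m^\top v_m+c_m$$
decrease by $\theta\mu$ at each step. This is consistent, since the first and last differ by $(1-\theta)b^2/2$. For $\eta>0$ put $c_0=c_m+\theta\eta$ and keep the other $c_i$. Define
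$$M_i(T)=1-\gamma(1+\|b_i\|^2)+b_i^\top v_i-b_{i^+}^\top v_{i^+}+\frac{c_i-c_{i^+}}T,$$
$$M_*(T)=\eta+\frac{b_0^\top v_0}\theta-b_1^\top v_1+\frac{c_0-c_1}{\theta T}.$$
As $1-\gamma(1+\beta^2)=\eta$, we obtain
$$M_0(T)=\theta\eta(1/T-1),\qquad M_m(T)=\eta(2+\theta-\theta/T)\ge\theta\eta\quad\text{for }T\ge\theta/2.\tag{2}$$
At $\eta=0$ we have $M_*(1)=\mu$, and $M_i(\theta)\in(\mu/2,\mu)$ for $1\le i<m$. Fix $\delta\in(0,\frac12)$ with $\theta(1+\delta)<1-\delta$, and $\eta_0>0$, both so small that for $\eta\le\eta_0$ all $\|b_i\|\ge\beta$ and
$$M_*(T),\ M_i(\theta T)\in(\mu/4,2\mu)\qquad\text{for }|T-1|\le\delta,\ 1\le i<m.\tag{3}$$

3) We now define $f$. Using (b) at $\eta=0$, choose closed cones $C_i$ with $v_i$ in their interior, which meet each other only at $0$ and have positive distance from $Z$. Let $\zeta_i:\mathbb R^2\to[0,1]$ be semi-algebraic and $C^1$, with compact support in $C_i\setminus\{0\}$, and equal to $1$ near $\{Tv_i:\theta/2\le T\le2\}$.

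With $n_i=n_i(\eta)$ a unit normal to $v_i$, put
$$\psi_i(u,\eta)=b_i^\top u+c_i+\tfrac14(n_i^\top u)^2,\qquad \Psi=\sum_i\zeta_i\psi_i+K\Big(1-\sum_i\zeta_i\Big)\sqrt{1+\|u\|^2}.$$
Adding a common constant to the $c_i$, we may assume $\psi_i\ge0$ on the support of $\zeta_i$. Let $\chi:\mathbb R\to[0,1]$ be semi-algebraic and $C^1$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $x=(s,y)\in\mathbb R\times\mathbb R^2$ set $\eta(s)=\eta_0s^2/(1+s^2)$ and
$$h(x)=\chi(\|y\|/s^2)\,s^4\,\Psi(y/s^4,\eta(s))\quad(s>0),\qquad h(x)=0\quad(s\le0),$$
$$f(x)=s+\min(s,0)^2+K'\big(\|y\|-(s_+)^2\big)_+^2+h(x).$$
The constants $K,K'>0$ are fixed in part 5).

Since $h\ge0$, $f$ is coercive. It is semi-algebraic, and $C^1$ outside the origin. Near the origin $h=O(s^2)$, so $f$ is differentiable at $0$. The functions $\nabla_u\Psi$, $\Psi-u^\top\nabla_u\Psi$ and $\partial_\eta\Psi$ are bounded, whence $\nabla_yh=O(1)$ and $\partial_sh=O(s)$. Thus $f$ is locally Lipschitz and $\partial_sf(x)\to1$ as $x\to0$. In particular, $0$ is not Clarke critical.

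4) Let $t$ be a small power of $\theta$ and $\omega=t^{3/4}$. We say that $x$ is in *state* $(i,t)$ if
$$s>0,\qquad T:=t/s^4\in[\theta/2,2],\qquad y=t(v_i+e),\qquad\|e\|\le2\omega,$$
with all data evaluated at $\eta=\eta(s)$. Then $\eta$ is of exact order $t^{1/2}$, so $\omega=o(\eta)$. Near such a point $f=s+s^4\psi_i(y/s^4,\eta(s))$. Hence, with constants independent of $K,K'$,
$$f=s+t\,b_i^\top v_i+c_is^4+O(t\omega),\qquad\partial_sf=1+O(\omega),\qquad\nabla_yf=b_i+\tfrac T2n_in_i^\top e.\tag{4}$$

The Armijo test for a step $\tau$ reads $M(\tau)\ge0$, where
$$M(\tau)=\frac{f(x)-f(x-\tau\nabla f(x))}\tau-\gamma\|\nabla f(x)\|^2.$$
By (4), the step $t$ leads to $y'=t(v_{i^+}+e')$, with
$$e'=\big(I-\tfrac T2n_in_i^\top\big)e+O(t),\qquad T<T'=T+O(\omega),\qquad M(t)=M_i(T)+O(\omega).\tag{5}$$
If $i=0$, the step $\theta t$ leads to $y'=\theta t(v_1+e')$, with
$$\|e'\|\le\|e\|/\theta+O(t),\qquad \theta t/s'^4=\theta T+O(\omega),\qquad M(\theta t)=M_*(T)+O(\omega).\tag{6}$$

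5) We claim that in state $(i,t)$ every step $\tau=\theta^{-k}t\le1$ with $k\ge1$ is rejected. At the trial point $x'=(s',y')$ we have $y'/\tau=\theta^kv_i-b_i+O(\omega)$, which is close to $Z$. So $y'$ lies in none of the cones, and $\kappa\tau\le\|y'\|\le C\tau$. Moreover $f(x)\le s+Ct$ and $s'\ge s-2\tau$. Here $\kappa,C>0$ do not depend on $K,K'$.

5.1) If $\|y'\|\le2(s'_+)^2$, then $f(x')\ge s'+K\kappa\tau$. This exceeds $f(x)$ once we fix $K>(C+2)/\kappa$.

5.2) Otherwise $f(x')\ge s'+K'\kappa^2\tau^2/4$. In this case $s^2=O(\tau)$, because either $\tau>s/4$, or $s'\ge s/2$ and $C\tau>s^2/2$. Using $\|b_i\|\ge\beta$ we get
$$M(\tau)\le\eta+O(\omega)+Ct/\tau-K'\kappa^2\tau/4\le O(\tau)-K'\kappa^2\tau/4.$$
This is negative once $K'$ is fixed large enough.

6) Let $U_t$ be the nonempty open set of points in state $(1,t)$ with $\|e\|<\omega$ and $|T/\theta-1|<\delta/2$. We show that for all small $t$ the iterates pass from $U_t$ to $U_{\theta t}$.

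By (3), (5) and part 5), the first $m-1$ steplengths equal $t$ and lead to state $(m,t)$. The iterates then alternate between states $(m,t)$ and $(0,t)$ for as long as $t$ is accepted.

The matrices in (5) have norm at most $1$. Since $n_0,n_m$ are independent, the product of two consecutive ones during the alternation has norm at most some $q<1$. After $r$ double steps we therefore have $\|e\|\le q^r\omega+O(t)$, so the bound $\|e\|\le2\omega$ persists.

By (2) and $\omega=o(\eta)$, the step $t$ is always accepted in state $(m,t)$. In state $(0,t)$ it is accepted if $T\le1-\delta/4$ and rejected if $T\ge1+\delta/4$. Each step reduces $s$ by at least $t/2$, so a first rejection occurs, and then $|T-1|<\delta/3$.

As $T$ moves by $O(\omega)$ per step, this takes at least a constant times $1/\omega$ steps. By then $\|e\|=o(\omega)$. Now (3) and (6) show that $\theta t$ is accepted and leads into $U_{\theta t}$.

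Take $U=U_t$ for one small $t$. By induction $t_j\downarrow0$, and hence $x^j\to0$. At every accepted step $M<3\mu$ and $\|\nabla f\|>1$, so $\rho_j(t_j)<\gamma+3\mu<\Gamma$. □

## 4 Safeguarding the steplength by probes

In view of Theorem 1, we let the Armijo constant depend on the steplength. We also let the safeguard look far beyond the accepted step.

**Definition 1.** An *$N$-probe rule* consists of a number $\Theta>1$, a function $t\mapsto\gamma(t)$ with values in a compact subset of $(0,1)$, and for each $t>0$ a set $P(t)\subset[\Theta t,\infty)$ of at most $N$ *probes*. At iteration $j$, the steplength $t$ *passes* if $\rho_j(t)\ge\gamma(t)$. It is *certified* if it passes and no element of $P(t)$ passes.

We use gradient oriented directions, normalized in the sense that for some $c\in(0,1)$ and all $j$
$$-\nabla f(x^j)^\top d^j\ge c\|\nabla f(x^j)\|\|d^j\|,\qquad c\min\{1,\|\nabla f(x^j)\|\}\le\|d^j\|\le1/c.\tag{7}$$
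The second condition allows unit directions. It also allows the normalization $\|d^j\|=\|\nabla f(x^j)\|$ of [13] when $f$ is locally Lipschitz and the iterates are bounded.

**Definition 2.** A probe rule is *sound in $\mathbb R^n$* if the following holds for every differentiable semi-algebraic $f:\mathbb R^n\to\mathbb R$. Every infinite sequence of iterates with $\{f\le f(x^1)\}$ bounded, directions satisfying (7) and certified steplengths converges to a limiting critical point.

For $C^1$ functions, the rule $P(t)=\{2t\}$ with constant $\gamma$ has this property, by the proof of [13, Theorem 1]. Without continuity of the gradient, the iterates can store the length of a probe in a spare coordinate, and the function can raise a wall at that distance.

**Theorem 2.** *Consider any $N$-probe rule with $N\le n-2$, and let $\varepsilon>0$. There exist a coercive, locally Lipschitz, differentiable, semi-algebraic $f:\mathbb R^n\to\mathbb R$ and iterates $x^j$, converging to a point which is not Clarke critical, such that for all $j$*
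$$\|\nabla f(x^j)\|=1,\quad\|d^j+\nabla f(x^j)\|\le\varepsilon,\quad\rho_j(t_j)=1,\quad\rho_j(\tau)<0\ \text{ for }\tau\in P(t_j).$$
*In particular, the rule is not sound in $\mathbb R^n$.*

*Proof.* If $n=2$ there are no probes. Take $f(x)=x_1+(\|x\|^2-1)_+^2$, $x^1=e_1/2$, $d^j=-e_1$ and $t_j=2^{-j-1}$. From now on we may assume $N=n-2\ge1$.

1) Choose $h_m\to0$ such that $P(h_m)$ has constant cardinality and its ordered elements converge in $[0,\infty]$. Keep those with limit $0$, and complete their list with copies of $\Theta h_m$. After discarding finitely many $m$, we obtain $\tau_*>0$ and numbers
$$\tau_{m,1}\ge\dots\ge\tau_{m,N}\ge\Theta h_m,\qquad\tau_{m,1}\to0,\qquad P(h_m)\subset\{\tau_{m,1},\dots,\tau_{m,N}\}\cup[\tau_*,\infty).$$
Put $s_{m,i}=\sqrt{\tau_{m,i}/2}$ and $s^m=(s_{m,1},\dots,s_{m,N})$. Passing to a subsequence, we may assume that $s_{1,1}$ is as small as we like and that
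$$s_{m+1,1}\le\frac{\Theta-1}{2\Theta}\,s_{m,1}.\tag{8}$$

2) Choose semi-algebraic $C^1$ functions $\psi,\beta:\mathbb R\to\mathbb R$, constant near $\pm\infty$, such that:

- $\psi(u)=u$ on $[0,3]$, $\psi\ge0$ on $[0,\infty)$, and $\psi(u)=3$ for $u\le-(\Theta-1)/2$;
- $\beta\ge0$, $\beta(u)=0$ for $|u|\le1/\Theta$, and $\beta(u)=1$ for $|u|\ge1$.

For $x=(z,s_1,\dots,s_N,y)$ define
$$f(x)=z+z^2\psi\Big(\frac{s_1}{z^2}\Big)+3\sum_{i=1}^Ns_i^2\,\beta\Big(\frac y{s_i^2}\Big)+\frac{48}{\tau_*}\Big(|y|-\frac{\tau_*}4\Big)_+^2+(\|x\|^2-1)_+^2,$$
where a term of the form $r^2\phi(v/r^2)$ is $0$ at $r=0$.

Such a term is $O(r^2)$, so it is differentiable with derivative zero where $r=0$. Elsewhere its partial derivatives are $\phi'(u)=O(1)$ and $2r(\phi(u)-u\phi'(u))=O(r)$, with $u=v/r^2$. Thus $f$ is differentiable and locally Lipschitz. It is also semi-algebraic and coercive. Since $\partial_zf\to1$ at the origin, the origin is not Clarke critical.

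At points near the origin with
$$z>0,\qquad s_1\le3z^2,\qquad s_i>0\ \text{ and }\ |y|\le s_i^2/\Theta\quad\text{for all }i,\tag{9}$$
we have $f=z+s_1$ and $\nabla f=g:=(1,1,0,\dots,0)$. All our iterates will satisfy (9), and all directions will satisfy $g^\top d=-1$. Consequently $\rho_j(t_j)=1$.

3) Stage $m$ starts at $(z,s^m,h_m/2)$ with $z>\sqrt{s_{m,1}}$. For $m=1$ take $z=2\sqrt{s_{1,1}}$. We make steps with $t=h_m$ along $d=(-1,0,\dots,0,\mp1)$, so that $y$ alternates between $\pm h_m/2$. We stop as soon as $z\le\sqrt{s_{m,1}}$. Since $h_m\le2s_{m,1}^2$, we then have
$$s_{m,1}/2\le z^2\le s_{m,1}.\tag{10}$$
Condition (9) holds throughout, because $h_m/2\le s_{m,i}^2/\Theta$.

A probe $\tau\in P(h_m)$ reaches a point $x'$ with $z'=z-\tau$ and $|y'|\ge\tau/2$. If $\tau=\tau_{m,i}$, then $\tau\le2s_{m,1}^2$, so $s_1\le3z'^2$ still holds. Also $|y'|\ge s_{m,i}^2=\tau/2$, and hence
$$f(x')\ge z-\tau+s_1+\tfrac32\tau>f(x).$$
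If $\tau\ge\tau_*$, the fourth term of $f$ is at least $3\tau$, and $f(x')\ge z+2\tau>z+s_1=f(x)$.

4) We end stage $m$ with one step to $(z,s^{m+1},h_{m+1}/2)$, using $t=s_{m,1}-s_{m+1,1}\ge s_{m,1}/2$. Its direction satisfies $g^\top d=-1$ and has entries of modulus at most $2$. By (8) and (10), the new point is a valid start for stage $m+1$.

Any step $\tau\ge\Theta t$ in this direction leaves $z$ unchanged and reaches
$$s_1'=s_{m,1}-\tau\le-\tfrac{\Theta-1}2s_{m,1}\le-\tfrac{\Theta-1}2z^2.$$
Therefore $f(x')\ge z+3z^2>z+s_{m,1}=f(x)$. So every probe of this step also increases $f$.

5) By (10) the iterates converge to $0$. Finally, pass to the linear coordinates $(z+s_1,\varepsilon's_1,\dots,\varepsilon's_N,\varepsilon'y)$ with $\varepsilon'=\varepsilon/(2\sqrt n)$. This preserves the steplengths, the ratios $\rho_j$ and the properties of $f$. At the iterates the gradient becomes $e_1$, and $\|d^j+e_1\|\le\varepsilon$. □

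## 5 A method with n − 1 probes

Fix $n\ge2$, $N=n-1$ and $0<\gamma<1$. We call $\ell_k=2^{-k!}$, $k\ge1$, the $k$th *rung*, and let $\lambda(t)$ be the number of rungs with $\ell_k\ge2t$. Our rule is
$$\gamma(t)=\gamma\,\big(1-2^{-\lambda(t)-1}\big),\qquad P(t)=\{\ell_k:\ k\geq1,\ \lambda(t)-N<k\le\lambda(t)\}.\tag{11}$$
Since $\ell_{k+1}=\ell_k^{k+1}$, the spacing eventually exceeds every exponent attached to $f$. A related diagonal device for an unknown Hölder exponent appears in [6].

---

**Algorithm 1** Linesearch with arbitrary memory and $n-1$ probes.

**Parameters:** $0<\gamma<1$, $0<\theta<1$, $0<c<1$.

1: **Initialize.** Select $x^1$ and set $j=1$.

2: **Direction.** If $\nabla f(x^j)=0$, stop. Otherwise select $d^j$ satisfying (7).

3: **First trial.** Select any $t>0$, for instance a memorized steplength.

4: **Backtracking.** While $\rho_j(t)<\gamma(t)$, replace $t$ by $\theta t$.

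5: **Probing.** If some $\tau\in P(t)$ passes, replace $t$ by $\tau$ and repeat step 5.

6: **Update.** Set $t_j=t$ and $x^{j+1}=x^j+t_jd^j$. Increase $j$ and return to step 2.

---

Step 4 is finite because $\rho_j(t)\to1$ as $t\to0$. Step 5 is finite because each repetition reduces $\lambda(t)$, and it ends with a certified steplength. Unless it finds a longer acceptable step, it costs at most $n-1$ function values.

The proof below selects one of the sets $S_i$ by comparing distances with powers of a steplength, as is done for the subgradient method in [11, 7]. Our main observation is that each $S_i$ can spoil only one rung.

**Theorem 3.** *Let $f:\mathbb R^n\to\mathbb R$, $n\ge2$, be differentiable and semi-algebraic, with $\{f\le f(x^1)\}$ bounded. Let $x^j$ be an infinite sequence with directions satisfying (7) and steplengths certified by the rule (11). Then $x^j$ converges to a point $\bar x$, and $\liminf_j\|\nabla f(x^j)\|=0$. In particular, $\bar x$ is limiting critical.*

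*Proof.* 1) Convergence follows as in [1, 13]. Since $\gamma(t)\ge\gamma/2$,
$$f(x^j)-f(x^{j+1})\ge\tfrac{c\gamma}2\|\nabla f(x^j)\|\|x^{j+1}-x^j\|.$$
The accumulation points form a compact set on which $f$ equals $\bar f=\lim f(x^j)$. For large $j$, (F3) and concavity give
$$\varphi(f(x^j)-\bar f)-\varphi(f(x^{j+1})-\bar f)\ge\tfrac{c\gamma}2\|x^{j+1}-x^j\|.$$
So the sequence has finite length and a limit $\bar x$.

2) Assume that $\liminf\|\nabla f(x^j)\|>0$. By (7), $D_j:=-\nabla f(x^j)^\top d^j\ge\delta$ for some $\delta>0$, and $\|d^j\|\le L:=1/c$. Hence $f(x^j)-f(x^{j+1})\ge\gamma\delta t_j/2$. Summing and using differentiability at $\bar x$, we find $C>0$ with
$$\sum_{i\ge j}t_i\le C\|x^j-\bar x\|\tag{12}$$
for all large $j$.

Take $S_i$ and $p$ from Lemma 3. After discarding finitely many iterates, (12) holds for all $j$, and $\operatorname{dist}(x^j,S_0)=\|x^j-\bar x\|\le\frac12$. From now on $k\ge k_0$, where $k_0$ is large in terms of $f,\bar x,p,C,L,\gamma,\delta$.

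A *block* is a nonempty set $I$ of consecutive indices. Its *endpoint* is $x^{1+\max I}$, or $\bar x$ if $I$ is infinite. For any set of indices we write $t(I)=\sum_{i\in I}t_i$. A block is *$k$-short* if $t_i\le\ell_k/2$ for all $i\in I$. We put
$$I_k=\{i\in I:\ t_i\le\ell_{k+N}/2\}.$$
If $I$ is $k$-short and $i\in I\setminus I_k$, then $k\le\lambda(t_i)<k+N$. As $\lambda(\ell_k)=k-1$, this gives
$$\ell_k\in P(t_i),\qquad\gamma(t_i)-\gamma(\ell_k)\ge\gamma2^{-k-1}.\tag{13}$$

3) We say that $S_i$ *obstructs* rung $k$ at $x$ if
$$\ell_k^3<\operatorname{dist}(x,S_i)<\ell_k^{1/(2p)}.$$
These intervals are disjoint for $k\ge k_0$, so at a given point each $S_i$ obstructs at most one such rung. A rung is *free* at $x$ if none of $S_0,\dots,S_{n-2}$ obstructs it.

Suppose rung $k$ is free at an iterate $x$, and write $\tau=\ell_k$ and $R=\tau^{1/(2p)}$. Let $i\le n-1$ be minimal with $\operatorname{dist}(x,S_i)\le\tau^3$, and let $z\in S_i$ be nearest to $x$. If $i\ge1$, then $\operatorname{dist}(z,S_{i-1})\ge R-\tau^3\ge R/2$. By (1), the vector $a=\nabla f(z)$ satisfies $\|a\|\le\tau^{-1/2}$ and
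$$|f(y)-f(x)-a^\top(y-x)|\le R\,(\|y-x\|+2\tau^3)\qquad\text{for }\|y-x\|\le2L\tau.\tag{14}$$
At $x=\bar x\in S_0$ the same holds for every $k\geq k_0$, without the term $2\tau^3$.

4) *Let $I$ be a $k$-short block with $t(I)\le\ell_k$. Suppose that $I$ is infinite, or that $t(I)\ge\ell_k^2$ and rung $k$ is free at its endpoint. Then*
$$t(I_k)>\ell_k\,t(I).\tag{15}$$

To prove this, apply part 3) at the endpoint $x$, with $\tau=\ell_k$. In both cases the error in (14) is at most $R(\|y-x\|+t(I))$. For $i\in I$ it is thus at most $2LR\,t(I)$ at $y=x^i$, and at most $3LR\tau$ at $y=x^i+\tau d^i$.

Put $E_i=f(x^i)-f(x^{i+1})+t_ia^\top d^i$. Telescoping gives
$$\sum_{i\in I}E_i\le2LR\,t(I).\tag{16}$$
For $i\in I\setminus I_k$ the probe $\tau$ failed, so
$$-\tau a^\top d^i-5LR\tau\le f(x^i)-f(x^i+\tau d^i)<\gamma(\tau)\tau D_i.$$
Since $t_i$ passed, (13) yields
$$E_i\ge t_i\,(\delta\gamma2^{-k-1}-5LR),$$
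and the bracket is positive for $k\ge k_0$. For $i\in I_k$ we still have $E_i\ge-L\tau^{-1/2}t_i$.

If (15) were false, these bounds and (16) would imply
$$(1-\tau)(\delta\gamma2^{-k-1}-5LR)-L\tau^{1/2}\le2LR.$$
This is impossible for $k\ge k_0$, because $\tau=2^{-k!}$ and $R=\tau^{1/(2p)}$.

5) Next we prove two statements for all $k\ge k_0$.

$(A_k)$ A finite $k$-short block at whose endpoint rung $k$ is free satisfies $t(I)\le\ell_k^2$.

$(B_k)$ A finite block with $t(I)\ge\ell_k^2$ satisfies $t(I_k)\le\ell_k\,t(I)$.

5.1) $(B_k)$ implies $(A_k)$. Given a block violating $(A_k)$, remove indices from its left end until $\ell_k^2<t(I)\le\ell_k^2+\ell_k/2\le\ell_k$. Then (15) contradicts $(B_k)$.

5.2) $(A_{k+1}),\dots,(A_{k+N})$ imply $(B_k)$. Put $r=\ell_{k+1}^{1/(2p)}$ and call $i\in I_k$ *near* if $\|x^{i+1}-\bar x\|<r$. Applying (12) just after the first near index shows that the near indices contribute at most $(C+1)r$ to $t(I_k)$.

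If $i\in I_k$ is not near, then $S_0$ obstructs none of the rungs $k+1,\dots,k+N$ at $x^{i+1}$. The sets $S_1,\dots,S_{n-2}$ obstruct at most $n-2$ of them. **Since $N=n-1$, one of these rungs is free.**

Take the largest $i\in I_k$ which is not near, and such a free rung $k'$. As $t_i\le\ell_{k'}/2$, there is a maximal $k'$-short block $J\subset I$ with last index $i$. By $(A_{k'})$ we have $t(J)\le\ell_{k'}^2$.

If $J$ begins where $I$ begins, we note that $t(J)\le r$ and stop. Otherwise the index $h$ preceding $J$ satisfies $t_h>\ell_{k'}/2$. Then $h\notin I_k$ and $t(J)\le2\ell_{k+1}t_h$, and we repeat the construction to the left of $h$.

The blocks $J$ cover all indices of $I_k$ which are not near, and the indices $h$ are distinct. Therefore
$$t(I_k)\le2\ell_{k+1}\,t(I)+(C+2)\,\ell_{k+1}^{1/(2p)}.$$
Since $\ell_{k+1}=\ell_k^{k+1}$ and $t(I)\ge\ell_k^2$, this is at most $\ell_k\,t(I)$ for $k\ge k_0$.

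5.3) Both implications use only sub-blocks of the given block. For blocks within $\{1,\dots,m\}$, statement $(A_k)$ is vacuous as soon as $\ell_k<\min_{i\le m}t_i$. Downward induction gives $(A_k)$ and $(B_k)$ for these blocks and all $k\ge k_0$. As $k_0$ does not depend on $m$, both statements hold in general. By passing to the limit, $(B_k)$ extends to infinite blocks with $t(I)>\ell_k^2$.

6) For large $k$, let $j$ be the last index for which $I=\{j,j+1,\dots\}$ satisfies $t(I)>\ell_k^2$. Then $\sum_{i>j}t_i\le\ell_k^2$, and $j\to\infty$ as $k\to\infty$.

If $t_j\le\ell_k/2$, then $I$ is $k$-short and $t(I)\le\ell_k$. So (15) contradicts $(B_k)$.

If $t_j>\ell_k/2$, put $k'=\lambda(t_j)<k$. Since $t_j\to0$, we have $k'\ge k_0$ when $k$ is large. The block $I$ is $k'$-short, $t(I)\le2t_j\le\ell_{k'}$, and $j\notin I_{k'}$. Hence
$$t(I_{k'})\le\ell_k^2\le2\ell_kt_j\le\ell_{k'}\,t(I),$$
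which contradicts (15) for $k'$. Thus $\liminf\|\nabla f(x^j)\|=0$. □

**Corollary 1.** *For $n\ge2$, there exists an $N$-probe rule which is sound in $\mathbb R^n$ if and only if $N\ge n-1$.*

*Proof.* Combine Theorems 2 and 3. □

*Remark 1.* The conclusion of Theorem 3 cannot be improved to $\nabla f(\bar x)=0$. Consider
$$f(s,y)=s^4+y^2+\frac{y^3}{y^2+s^4},\qquad f(0,0)=0.$$
The last term differs from $y$ by at most $s^2/2$, so $f$ is differentiable with $\nabla f(0)=(0,1)$. For $s\ne0$, however, $\nabla f(s,0)=(4s^3,0)$. Steepest descent with certified steps $t_j\le1$, started at $(s,0)$ with $0<s<\frac12$, stays on the positive $s$-axis. By Theorem 3 it converges to the origin.

*Remark 2.* The lower bound concerns rules whose probes depend only on the steplength and which accept any certified step. We do not know whether fewer probes suffice for exact steepest descent directions, or when the probes are random or depend on the history of the run.
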